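\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Comment}[section]
\numberwithin{equation}{section}

\newcommand{\En}{\mathbb{E}_n}
\newcommand{\Ep}{\mathrm{E}}
\newcommand{\barEp}{\bar{\mathrm{E}}}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\toP}{\to_{\mathrm{P}}}
\newcommand{\lesP}{\lesssim_{\mathrm{P}}}
\newcommand{\oP}{o_{\mathrm{P}}}
\newcommand{\nn}[1]{\|#1\|_{2,n}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\semin}[1]{\phi_{\min}(#1)}
\newcommand{\semax}[1]{\phi_{\max}(#1)}
\renewcommand{\hat}{\widehat}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title[Lasso-Based Optimal Instruments without Moderate Deviations]{Inference with Lasso-Based Optimal Instruments: A Short Proof without Moderate Deviations}
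\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the main theorem of Belloni, Chen, Chernozhukov, and Hansen: the instrumental variables (IV) estimator with a Lasso or Post-Lasso first stage is root-$n$ consistent and asymptotically normal under heteroscedastic, non-Gaussian errors, its sandwich variance estimator is consistent, and it is efficient under homoscedasticity. The estimators and the penalty level are unchanged. A one-variable calculus inequality takes the place of moderate deviation theory for self-normalized sums, and one deterministic lemma treats both Lasso and Post-Lasso. The proof needs no third moments of the scores and dispenses with the restriction $\log p=o(n^{1/3})$. For Post-Lasso we make explicit a uniformity requirement on sparse eigenvalues that the original argument uses tacitly, and we show by example that the theorem is false if it is omitted.
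\end{abstract}

\maketitle

\section{Introduction}

Lasso and Post-Lasso are standard tools for estimating the first stage of a linear IV model in which the number of instruments $p$ may far exceed the sample size $n$. Their justification is Theorem 3 of \citet{BCCH}, henceforth BCCH. It says that if $s$ unknown instruments approximate the optimal instrument well, and $s^2\log^2(p\vee n)=o(n)$, then estimating the optimal instrument has no first-order effect on inference. The errors may be heteroscedastic and non-Gaussian, the sample is not split, and Lasso may select the wrong model.

The original proof rests on the Cram\'er-type moderate deviation theorem of \citet{JSW}. That theorem is applied three times: to the penalty level, to the Post-Lasso fit, and to the second stage. The first-stage analysis takes five further lemmas (Lemmas 6--10 of BCCH) and a comparison of sparse and restricted eigenvalues quoted from \citet{BRT}.

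In this paper we prove the theorem from first principles. The only limit theorems we import are the weak law of large numbers and Lyapunov's central limit theorem. Three observations shorten the argument.

First, the penalty exceeds a Gaussian quantile $z\to\infty$ by a fixed factor $c>1$, so we can afford to replace $z$ by $z+1$. After this shift there is no need to approximate tail probabilities; the upper bound $e^{-t^2/2}$ is enough. That bound follows from $e^{x-x^2/6}\leq 1+x+x^2/3$ and involves only second moments.

Second, once the penalty dominates the noise, the first-order conditions of Lasso yield two inequalities in which the noise no longer appears. Expanding one square then gives both rates of convergence, and Cauchy--Schwarz bounds the size of the selected model. Post-Lasso is compared with Lasso rather than with the truth, so it needs no probabilistic argument of its own.

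Third, the $\ell_1$-rate and the triangle inequality show that the estimated moment function converges to the true one in empirical mean square. Consistency of the variance estimator follows with no additional growth condition.

The proof occupies Appendices A--C, and its moment and growth conditions are weaker than those of BCCH. There is one qualification, which concerns Post-Lasso only. The sparse eigenvalue condition printed in BCCH lets its constants deteriorate arbitrarily with the size of the submatrices. Their argument needs some control of this deterioration, and Appendix D shows that without it the conclusion is false. We impose a form of control that is implied by what their argument uses; see Comment \ref{com:SE}.

\textbf{Relationship to the literature.} The model, the estimators, the theorem, and the $\ell_1$--$\ell_\infty$ bound in the second stage are due to BCCH. \citet{BCHgauss} treat Gaussian errors, and \citet{MNS} develop a second-order theory, mainly in the homoscedastic Gaussian model. \citet{CHS} organize the second stage around orthogonal estimating equations and build on BCCH for the first stage. The survey of \citet{Chet} derives the BCCH penalty from moderate deviations and traces the restriction $\log p=o(n^{1/3})$ to them. \citet{VO} use self-normalized concentration for the debiased Lasso, with a penalty that is larger by a power of $n$ and a stronger sparsity requirement. We know of no earlier proof of the full theorem that avoids moderate deviation theory.

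The individual devices used below are known, and our contribution is to show that together they suffice. The exponential inequality is that of \citet{Delyon}; see also \citet[inequality (1.3)]{BT}. The cone argument is that of \citet{BRT}, run from the first-order conditions as in \citet{KLT} and \citet{DHL}. The sparsity bound and Post-Lasso rates go back to \citet{BC}. Counting on a subset of the selected model, which avoids their sublinearity lemma, appears in \citet{FTZ}. The direct comparison of Post-Lasso with Lasso is in \citet[Theorem 2.1]{Lederer}. The passage from sparse to restricted eigenvalues is Maurey's sampling argument, used for this purpose by \citet[Lemma 5.1]{Oliveira} and \citet{LM}. We prove each of these in the form we need.

\textbf{Notation.} Observations are independent across $i=1,\dots,n$, and their laws may vary with $i$ and $n$. We write $\En[g_i]=n^{-1}\sum_i g_i$ and $\barEp[g_i]=n^{-1}\sum_i\Ep[g_i]$. Dropping the index $i$ denotes the array of all $n$ values, and products of arrays are taken observation by observation. We put $\ip{g}{h}=\En[g_ih_i]$ and $\nn{g}^2=\En[\|g_i\|_2^2]$. For $\delta\in\RR^p$, $\|\delta\|_0$ counts the nonzero entries, and $\delta_T$ is $\delta$ with the entries outside $T$ set to zero. The symbols $a\lesssim b$ and $a\lesP b$ mean $a=O(b)$ and $a=O_{\Pr}(b)$, and ``wp $\to1$'' means with probability tending to one. Constants do not depend on $n$. Throughout,
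$$L=\log(p\vee n).$$

\section{Sparse Model and Methods for the Optimal Instrument}

\subsection{The IV Model}
We observe $(y_i,d_i,x_i)$ satisfying
$$y_i=d_i'\alpha_0+\epsilon_i,\qquad \Ep[\epsilon_i|x_i]=0.$$
The vector $d_i=(d_{i1},\dots,d_{ik_e},w_i')'$ has fixed dimension. Its first $k_e$ entries are endogenous, and $w_i$ is part of $x_i$. The optimal instrument is $D_i=\Ep[d_i|x_i]$, and the first-stage errors are $v_{il}=d_{il}-D_{il}$ for $l\leq k_e$. Let $f_i=f(x_i)\in\RR^p$ be the technical instruments, and let $F$ be the matrix with rows $f_i'$ and columns $F_1,\dots,F_p$.

\medskip\noindent\textbf{Condition AS.} \textit{There is an integer $s=s_n\geq1$ such that, for each $l\leq k_e$,
$$D_{il}=f_i'\beta_{l0}+a_{il},\qquad a_{il}=a_l(x_i),\qquad \|\beta_{l0}\|_0\leq s,\qquad \nn{a_l}\lesP\sqrt{s/n}.$$}

\subsection{Lasso-Based Estimation of the First Stage}
A Lasso estimator for equation $l$ is any minimizer over $\beta\in\RR^p$ of
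$$\En[(d_{il}-f_i'\beta)^2]+\frac{\lambda}{n}\sum_{j=1}^p\hat\gamma_{lj}|\beta_j|.$$
The penalty level is the one proposed by BCCH. With $\Phi$ the standard normal distribution function and $c>1$ an arbitrary constant,
\begin{equation}\label{eq:lambda}
\lambda=2c\sqrt n\,z,\qquad z=\Phi^{-1}\Big(1-\frac{\gamma}{2k_ep}\Big),\qquad \gamma\to0,\quad \log(1/\gamma)\lesssim L.
\end{equation}
The loadings $\hat\gamma_{lj}$ may depend on the data in any way. They are called asymptotically valid if, for some $\ell\toP1$ and some constant $u\geq 1$, wp $\to1$
\begin{equation}\label{eq:valid}
\ell\,\nn{F_jv_l}\leq\hat\gamma_{lj}\leq u\,\nn{F_jv_l}\qquad\text{for all }l\leq k_e,\ j\leq p.
\end{equation}
Let $\hat T_l$ be the support of the Lasso estimator. Post-Lasso is least squares of $d_{il}$ on the instruments in a set $\hat I_l$ satisfying
\begin{equation}\label{eq:extra}
\hat I_l\supseteq\hat T_l,\qquad |\hat I_l\setminus\hat T_l|\lesP 1\vee|\hat T_l|.
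\end{equation}

\subsection{The IV Estimator}
Given first-stage estimates $\hat\beta_l$, put $\hat D_{il}=f_i'\hat\beta_l$ and $\hat D_i=(\hat D_{i1},\dots,\hat D_{ik_e},w_i')'$. The estimator and its residuals are
$$\hat\alpha=\En[\hat D_id_i']^{-1}\En[\hat D_iy_i],\qquad \hat\epsilon_i=y_i-d_i'\hat\alpha.$$
The asymptotic variance and its estimate are built from
$$Q=\barEp[D_iD_i'],\quad \Omega=\barEp[\epsilon_i^2D_iD_i'],\quad \hat Q=\En[\hat D_i\hat D_i'],\quad \hat\Omega=\En[\hat\epsilon_i^{\,2}\hat D_i\hat D_i'].$$

\section{Results on Lasso and Post-Lasso under Second Moment Conditions}

\subsection{Regularity Conditions for the First Stage}
The restricted eigenvalue $\kappa_C\geq0$ is defined by
$$\kappa_C^2=\min\left\{\frac{s\nn{F\delta}^2}{\|\delta_T\|_1^2}:\ |T|\leq s,\ \delta\neq0,\ \|\delta_{T^c}\|_1\leq C\|\delta_T\|_1\right\}.$$
The sparse eigenvalues $\semin{m}$ and $\semax{m}$ are the minimum and maximum of $\nn{F\delta}^2$ subject to $\|\delta\|_2=1$ and $\|\delta\|_0\leq m$.

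\medskip\noindent\textbf{Condition RE.} \textit{For each $C>0$ there is a constant $\kappa>0$ such that $\kappa_C\geq\kappa$ wp $\to1$.}

\medskip\noindent\textbf{Condition SE.} \textit{(i) For each integer $K\geq1$ there are constants $\kappa'_K,\kappa''_K\in(0,\infty)$ such that $\kappa'_K\leq\semin{Ks}\leq\semax{Ks}\leq\kappa''_K$ wp $\to1$. (ii) They can be chosen so that $\sup_K K\kappa'_K=\infty$ and $\inf_K\kappa''_K/K=0$.}

\medskip\noindent\textbf{Condition RF.} \textit{The numbers $\sigma_{lj}=\barEp[f_{ij}^2v_{il}^2]^{1/2}$ lie between two constants $0<\underline\sigma\leq\bar\sigma<\infty$, and $\max_{l,j}|\En[f_{ij}^2v_{il}^2]-\sigma_{lj}^2|\toP0$.}

\begin{remark}[On Condition SE]\label{com:SE}
Part (ii) is automatic when the constants do not depend on $K$, as in the later formulation of \citet{BCH14}. BCCH print only part (i), but they deduce Condition RE from it by the argument of \citet{BRT}. That argument requires, for each $C$, some $K$ with $K\kappa'_{K+1}>C^2\kappa''_K$. This requirement implies (ii), since $\kappa''_K\geq\kappa'_1$ and $\kappa'_{K+1}\leq\kappa''_1$. Moreover, (ii) can be dropped whenever $|\hat T_l|\lesP s$, a bound through which the original proof also passes; see Comment \ref{com:drop}. Proposition \ref{prop:example} shows that it cannot be dropped in general.
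\end{remark}

\subsection{Rates of Convergence}

\begin{theorem}[Rates for Lasso and Post-Lasso]\label{thm:rates}
Assume Conditions AS and RF, \eqref{eq:lambda}, and \eqref{eq:valid}. For Lasso assume Condition RE. For Post-Lasso assume Condition SE and \eqref{eq:extra}. Then, for each $l\leq k_e$,
$$\nn{\hat D_l-D_l}\lesP\sqrt{sL/n}\qquad\text{and}\qquad\|\hat\beta_l-\beta_{l0}\|_1\lesP s\sqrt{L/n}.$$
\end{theorem}

These are the rates that BCCH obtain from their Theorems 1 and 2 and use for inference. Those theorems also track the dependence on eigenvalues that may degenerate, which the main theorem does not need and we do not reproduce.

\begin{remark}[Feasible loadings]
Condition \eqref{eq:valid} is a hypothesis here, as it is in Theorem 3 of BCCH. It is quickly checked for their iterated loadings. Put $\tilde d_{il}=d_{il}-\barEp[d_{il}]$ and $M_n=\max_{i,j}|f_{ij}|$. Assume, as they do, that $M_n^2sL/n\toP0$ and that, uniformly in $j$, $\barEp[\tilde d_{il}^2]+\barEp[f_{ij}^2\tilde d_{il}^2]\lesssim1$ and $(\En-\barEp)[f_{ij}^2\tilde d_{il}^2]\toP0$. The initial loadings $\nn{F_j(d_l-\En[d_{il}])}$ are within $M_n|\En[\tilde d_{il}]|=\oP(1)$ of $\nn{F_j\tilde d_l}$. They are valid because $\sigma_{lj}^2\leq\barEp[f_{ij}^2\tilde d_{il}^2]\lesssim1$. The updated loadings $\nn{F_j(d_l-\hat D_l)}$ are within $M_n\nn{\hat D_l-D_l}=\oP(1)$ of $\nn{F_jv_l}$ by Theorem \ref{thm:rates}. Validity therefore persists through any fixed number of updates.
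\end{remark}

\section{Main Results on IV Estimation}

\noindent\textbf{Condition SM.} \textit{(i) The eigenvalues of $Q$ and the conditional variances $\Ep[\epsilon_i^2|x_i]$ lie between two positive constants. (ii) $\barEp[\|d_i\|_2^q+|\epsilon_i|^q+\|\epsilon_iD_i\|_2^q]\lesssim1$ for some constant $q>2$. (iii) $\max_j\barEp[f_{ij}^2\epsilon_i^2]\lesssim1$ and $\max_j\En[f_{ij}^2\epsilon_i^2]\lesP1$. (iv) $s^2L^2=o(n)$.}

\begin{theorem}[Inference with a Lasso or Post-Lasso First Stage]\label{thm:main}
Under the assumptions of Theorem \ref{thm:rates} and Condition SM,
$$(Q^{-1}\Omega Q^{-1})^{-1/2}\sqrt n(\hat\alpha-\alpha_0)\to_dN(0,I),$$
and the same is true with $(\hat Q,\hat\Omega)$ in place of $(Q,\Omega)$. If $\Ep[\epsilon_i^2|x_i]=\sigma^2$ for all $i$, then $Q^{-1}\Omega Q^{-1}$ equals the efficiency bound $\sigma^2Q^{-1}$, and it may also be replaced by $\hat\sigma^2\hat Q^{-1}$, where $\hat\sigma^2=\En[\hat\epsilon_i^{\,2}]$.
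\end{theorem}

\begin{remark}[Comparison with Theorem 3 of BCCH]
The conclusions are the same, and our Conditions AS, RF, and SM follow from theirs. The upper bound in RF follows from $\sigma_{lj}^2\leq\barEp[f_{ij}^2\tilde d_{il}^2]$, which holds because $\Ep[v_{il}|x_i]=0$. For SM(ii), use $|\epsilon_i|^q\leq1+|\epsilon_i|^{2q}$ and take the smaller of their two exponents. SM(iii) follows from their normalization $\barEp[f_{ij}^2\epsilon_i^2]=1$ and their SM(iii)(c). We do not use their bounds on the third moments of $f_{ij}v_{il}$ and $f_{ij}\epsilon_i$, their restrictions on $\log^3p$, or their SM(iii)(a). For bounded $s$, the remaining growth condition is $\log p=o(n^{1/2})$.
\end{remark}

Theorem \ref{thm:main} is immediate from Theorem \ref{thm:rates}, SM(iv), and the next result, which also contains Theorem 4 of BCCH.

\begin{theorem}[Inference with a Generic First Stage]\label{thm:generic}
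Under Conditions AS and SM, the conclusions of Theorem \ref{thm:main} hold for any estimators $\hat\beta_l$ such that
\begin{equation}\label{eq:generic}
\nn{\hat D_l-D_l}\toP0\qquad\text{and}\qquad\sqrt L\,\|\hat\beta_l-\beta_{l0}\|_1\toP0,\qquad l\leq k_e.
\end{equation}
\end{theorem}

The last result explains the wording of Condition SE. It plays no part in the proofs of the theorems.

\begin{proposition}[SE(i) Alone Is Not Enough]\label{prop:example}
There is a homoscedastic Gaussian model with $s=2$ and $Q=\Omega=1$ that satisfies SE(i) and all the other hypotheses for Post-Lasso in Theorem 3 of BCCH, in which the Post-Lasso IV estimator with $\hat I_1=\hat T_1$ obeys $\liminf_n\Pr(\hat\alpha>\alpha_0)\geq\Phi(1/2)>1/2$. In particular, $\sqrt n(\hat\alpha-\alpha_0)$ does not converge to $N(0,1)$.
\end{proposition}

\appendix

\section{Tools}

We use two classical facts about triangular arrays of independent real random variables $X_i$.
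\begin{itemize}
\item \textit{Weak law} \citep{vBE}. If $\barEp[|X_i|^r]\lesssim1$ for a constant $r>1$, then $\En[X_i]-\barEp[X_i]\toP0$.
\item \textit{Lyapunov's theorem.} If $\Ep[X_i]=0$, $\barEp[X_i^2]=1$, and $\barEp[|X_i|^r]\lesssim1$ for a constant $r>2$, then $\sqrt n\,\En[X_i]\to_dN(0,1)$.
\end{itemize}

\begin{lemma}[Delyon's Inequality]\label{lem:exp}
Let $U_1,\dots,U_n$ be independent with mean zero, and let $\rho>0$ be a number with $\barEp[U_i^2]\leq\rho^2$. For every $t>0$,
$$\Pr\big(\sqrt n\,|\En[U_i]|>t\rho,\ \En[U_i^2]\leq\rho^2\big)\leq2e^{-t^2/2}.$$
\end{lemma}

\begin{proof}
The function $\log(1+x+x^2/3)-x+x^2/6$ vanishes at $0$, and its derivative $x^3/(9+9x+3x^2)$ has the sign of $x$. Hence $e^{x-x^2/6}\leq1+x+x^2/3$ on $\RR$. With $X_i=tU_i/(\rho\sqrt n)$,
$$\Ep\exp\sum_i(X_i-X_i^2/6)\leq\prod_i(1+\Ep[X_i^2]/3)\leq e^{t^2/3}.$$
If $\sqrt n\,\En[U_i]>t\rho$ and $\En[U_i^2]\leq\rho^2$, the sum in the exponent exceeds $5t^2/6$. By Markov's inequality this has probability at most $e^{t^2/3-5t^2/6}=e^{-t^2/2}$. The same holds for $-U_i$.
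\end{proof}

\begin{lemma}[Maurey's Argument]\label{lem:maurey}
For $C>0$ and any integer $m\geq1$,
$$\kappa_C^2\geq\semin{s+m}-C^2s\,\semax{1}/m.$$
\end{lemma}

\begin{proof}
Take $T$ and $\delta$ as in the definition of $\kappa_C$, and let $N=\|\delta_{T^c}\|_1$. Draw $j\notin T$ with probability $|\delta_j|/N$, and multiply the $j$th coordinate vector by $N\,\mathrm{sign}(\delta_j)$. Let $\xi$ be the average of $m$ independent copies of this vector, with $\xi=0$ if $N=0$. Then $\delta_T+\xi$ has mean $\delta$, at most $s+m$ nonzero entries, and squared length at least $\|\delta_T\|_2^2\geq\|\delta_T\|_1^2/s$. Averaging over $\xi$ and splitting into squared mean and variance,
$$\semin{s+m}\|\delta_T\|_1^2/s\leq\Ep_\xi\nn{F(\delta_T+\xi)}^2\leq\nn{F\delta}^2+\semax{1}N^2/m.$$
Now use $N\leq C\|\delta_T\|_1$.
\end{proof}

\section{Proof of Theorem \ref{thm:rates}}

Step 1 is deterministic, Step 2 verifies its hypothesis, and Step 3 concludes. Since $k_e$ is fixed, we treat one equation and drop the index $l$. Thus $d=D+v$ and $D=F\beta_0+a$ are vectors in $\RR^n$, and $T$ is the support of $\beta_0$. We write $\hat\beta$ for Lasso, $\tilde\beta$ for Post-Lasso, and $\omega_j=\lambda\hat\gamma_j/(2n)=cz\hat\gamma_j/\sqrt n$. In terms of the residual $r=d-F\hat\beta$, the first-order conditions for Lasso are
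\begin{equation}\label{eq:kkt}
|\ip{F_j}{r}|\leq\omega_j,\qquad \ip{F_j}{r}\hat\beta_j=\omega_j|\hat\beta_j|,\qquad j\leq p.
\end{equation}

\medskip Step 1. The following lemma bounds the Lasso error, the size of the selected model, and the effect of refitting.

\begin{lemma}[Deterministic Bounds]\label{lem:det}
Suppose that, for some $\tau>0$ and $A\geq1$,
\begin{equation}\label{eq:event}
|\ip{F_j}{v}|+\tau\leq\omega_j\leq A\tau\ \text{ for all }j,\qquad\nn{a}^2\leq s\tau^2.
\end{equation}
In (a) and (b), let $0<\kappa\leq1\wedge\kappa_{3A}$ and $B=25A^2/\kappa^2$.
\begin{enumerate}
\item[(a)] $\nn{D-F\hat\beta}^2\leq Bs\tau^2$ and $\|\hat\beta-\beta_0\|_1\leq Bs\tau$.
\item[(b)] If an integer $m\geq1$ satisfies $m>Bs\,\semax{m}$, then $|\hat T|<m$.
\item[(c)] If $\hat T\subseteq\hat I$, $k=1\vee|\hat I|$, and $\semin{k}>0$, then
$$\nn{F(\tilde\beta-\hat\beta)}^2\leq A^2k\tau^2/\semin{k},\qquad\|\tilde\beta-\hat\beta\|_1\leq Ak\tau/\semin{k}.$$
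\end{enumerate}
\end{lemma}

\begin{proof}
Let $\delta=\hat\beta-\beta_0$ and $e=D-F\hat\beta=r-v$. By \eqref{eq:kkt} and \eqref{eq:event},
\begin{equation}\label{eq:noisefree}
|\ip{F_j}{e}|\leq2A\tau,\qquad\ip{F_j}{e}\hat\beta_j\geq\tau|\hat\beta_j|,\qquad j\leq p.
\end{equation}

(a) Since $\delta_j=\hat\beta_j$ off $T$, \eqref{eq:noisefree} gives $\ip{F\delta}{e}\geq\tau\|\delta_{T^c}\|_1-2A\tau\|\delta_T\|_1$. Put $t=s\tau\vee\|\delta_T\|_1$. Expanding the squared norm of $a=e+F\delta$,
\begin{equation}\label{eq:basic}
\nn{e}^2+\nn{F\delta}^2+2\tau\|\delta_{T^c}\|_1\leq s\tau^2+4A\tau\|\delta_T\|_1\leq5A\tau t.
\end{equation}
If $t=\|\delta_T\|_1$, then \eqref{eq:basic} gives $\|\delta_{T^c}\|_1\leq3A\|\delta_T\|_1$. Hence $\kappa^2t^2/s\leq\nn{F\delta}^2\leq5A\tau t$, that is, $5At\leq Bs\tau$. If $t=s\tau$, this last inequality is trivial. By \eqref{eq:basic}, $\nn{e}^2\leq5At\tau$ and $\|\delta\|_1\leq5At$, so both claims follow.

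(b) Suppose $|\hat T|\geq m$. Let $\chi_j=\mathrm{sign}(\hat\beta_j)$ for $m$ indices in $\hat T$, and $\chi_j=0$ otherwise. By \eqref{eq:noisefree}, Cauchy--Schwarz, and (a),
$$m\tau\leq\ip{F\chi}{e}\leq\sqrt{m\,\semax{m}}\,\sqrt{Bs}\,\tau.$$
This contradicts the choice of $m$.

(c) The vector $\eta=\tilde\beta-\hat\beta$ is supported in $\hat I$, so $F\eta$ is orthogonal to the least squares residual $r-F\eta$. By Cauchy--Schwarz and \eqref{eq:kkt},
$$\semin{k}\|\eta\|_1^2/k\leq\nn{F\eta}^2=\ip{F\eta}{r}\leq A\tau\|\eta\|_1.$$
This bounds $\|\eta\|_1$, and then $\nn{F\eta}^2$, as claimed.
\end{proof}

Step 2. We show that \eqref{eq:event} holds wp $\to1$ with $A$ constant and $\tau\lesssim\sqrt{L/n}$. Since $\gamma\to0$, we have $z\to\infty$. For $z\geq0$,
$$(2\pi)^{-1/2}e^{-(z+1)^2/2}\leq1-\Phi(z)=\frac{\gamma}{2k_ep}\leq e^{-z^2/2},$$
where the lower bound comes from integrating the normal density over $[z,z+1]$. Thus $z\lesssim\sqrt L$ and $2pe^{-(z+1)^2/2}\leq\sqrt{2\pi}\,\gamma\to0$.

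Fix $b\in(1,c)$. By Condition RF, $\nn{F_jv}/\sigma_j\toP1$ uniformly in $j$, so wp $\to1$ all these ratios are at most $b$. Lemma \ref{lem:exp} with $U_i=f_{ij}v_i$, $\rho=b\sigma_j$, and $t=z+1$, together with a union bound, shows that wp $\to1$
$$|\ip{F_j}{v}|\leq b\sigma_j(z+1)/\sqrt n\qquad\text{for all }j.$$
By \eqref{eq:valid}, wp $\to1$ and uniformly in $j$,
$$(c-\oP(1))\,\sigma_jz/\sqrt n\leq\omega_j\leq cub\,\bar\sigma z/\sqrt n.$$
As $b<c$ and $z\to\infty$, the first part of \eqref{eq:event} holds wp $\to1$ with
$$\tau=\frac{(c-b)\underline\sigma\,z}{2\sqrt n},\qquad A=\frac{2cub\,\bar\sigma}{(c-b)\underline\sigma}.$$
The second part holds wp $\to1$ by Condition AS, because $n\tau^2\to\infty$.

\medskip Step 3. Under Condition RE, Lemma \ref{lem:det}(a) applies wp $\to1$ with $B$ constant. This proves the theorem for Lasso.

Now assume Condition SE. Given $C$, choose $K\geq2$ with $(K-1)\kappa'_K>C^2\kappa''_1$. Lemma \ref{lem:maurey} with $m=(K-1)s$ then verifies Condition RE, so the Lasso rates hold. Next choose $K$ with $K>B\kappa''_K$. Lemma \ref{lem:det}(b) with $m=Ks$ gives $|\hat T|<Ks$ wp $\to1$. By \eqref{eq:extra}, $k=1\vee|\hat I|\lesP s$, and so $1/\semin{k}\lesP1$ by SE(i). Lemma \ref{lem:det}(c) and the triangle inequality carry both rates over to Post-Lasso. \qed

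\begin{remark}\label{com:drop}
The proof of (a) uses $\kappa\leq\kappa_{3A}$ only to obtain $\kappa^2\|\delta_T\|_1^2\leq s\nn{F\delta}^2$. This inequality also holds with $\kappa^2=1\wedge\semin{s+|\hat T|}$. If $|\hat T|\lesP s$ is known, (a) and (c) therefore give Theorem \ref{thm:rates}, and hence Theorem \ref{thm:main}, under SE(i) alone.
\end{remark}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:generic}}

It suffices to prove Theorem \ref{thm:generic}. Here $d_i$ and $D_i$ again denote the full vectors.

\medskip Step 1. Let $\Delta_i=\hat D_i-D_i$. We show that
\begin{equation}\label{eq:three}
\nn{\Delta}\toP0,\qquad\sqrt n\,\En[\epsilon_i\Delta_i]\toP0,\qquad\nn{\epsilon\Delta}\toP0.
\end{equation}
The first claim is assumed. The nonzero entries of $\Delta_i$ are $f_i'\delta_l-a_{il}$, where $\delta_l=\hat\beta_l-\beta_{l0}$, and we treat the two terms separately. For every large constant $\rho$, SM(iii) and Lemma \ref{lem:exp} with $t=2\sqrt L$ give
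$$\Pr\Big(\max_j\sqrt n\,|\ip{F_j}{\epsilon}|>2\rho\sqrt L\Big)\leq\Pr\Big(\max_j\nn{\epsilon F_j}>\rho\Big)+2pe^{-2L}.$$
Since $2pe^{-2L}\leq2/n$, SM(iii) yields $\max_j\sqrt n\,|\ip{F_j}{\epsilon}|\lesP\sqrt L$. By the triangle inequality and \eqref{eq:generic},
$$\sqrt n\,|\ip{F\delta_l}{\epsilon}|+\nn{\epsilon F\delta_l}\leq\|\delta_l\|_1\max_j\big(\sqrt n\,|\ip{F_j}{\epsilon}|+\nn{\epsilon F_j}\big)\lesP\sqrt L\,\|\delta_l\|_1\toP0.$$
Given $x_1,\dots,x_n$, both $n\ip{a_l}{\epsilon}^2$ and $\nn{\epsilon a_l}^2$ have expectation
$$\En\big[a_{il}^2\,\Ep[\epsilon_i^2|x_i]\big]\lesssim\nn{a_l}^2\lesP s/n\to0.$$
Both are therefore $\oP(1)$ by the conditional Markov inequality. This proves \eqref{eq:three}.

\medskip Step 2. Let each of $G$ and $H$ be one of the arrays $d$, $D$, $\epsilon$, $\epsilon D$. These have bounded average $q$th moments by SM(ii) and, for $D$, Jensen's inequality. The weak law with exponent $q/2$ gives $\En[G_iH_i']-\barEp[G_iH_i']\toP0$ and $\nn{G}+\nn{H}\lesP1$. By Cauchy--Schwarz, for any arrays $\hat G$ and $\hat H$,
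\begin{equation}\label{eq:gram}
\nn{\hat G-G}+\nn{\hat H-H}\toP0\quad\Longrightarrow\quad\En[\hat G_i\hat H_i']-\barEp[G_iH_i']\toP0.
\end{equation}
Since $\barEp[D_id_i']=Q$, both $\En[\hat D_id_i']$ and $\hat Q$ equal $Q+\oP(1)$.

\medskip Step 3. By SM(i), the eigenvalues of $\Omega$ and of $V=Q^{-1}\Omega Q^{-1}$ lie between positive constants. The vector $\sqrt n\,\En[\epsilon_iD_i]$ has mean zero and variance $\Omega$. Steps 1 and 2 thus give
$$\sqrt n(\hat\alpha-\alpha_0)=\En[\hat D_id_i']^{-1}\sqrt n\,\En[\epsilon_i\hat D_i]=Q^{-1}\sqrt n\,\En[\epsilon_iD_i]+\oP(1).$$
By SM(ii), Lyapunov's theorem, and the Cram\'er--Wold device, $V^{-1/2}\sqrt n(\hat\alpha-\alpha_0)\to_dN(0,I)$.

\medskip Step 4. By SM(ii) and Step 3,
$$\max_i|\hat\epsilon_i-\epsilon_i|\leq\Big(\sum_i\|d_i\|_2^q\Big)^{1/q}\|\hat\alpha-\alpha_0\|_2\lesP n^{1/q-1/2}\to0.$$
Together with \eqref{eq:three}, this gives
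$$\nn{\hat\epsilon\hat D-\epsilon D}\leq\max_i|\hat\epsilon_i-\epsilon_i|\,\nn{\hat D}+\nn{\epsilon\Delta}\toP0.$$
By \eqref{eq:gram}, $\hat\Omega-\Omega\toP0$ and $\hat\sigma^2-\barEp[\epsilon_i^2]\toP0$. Under homoscedasticity, $\barEp[\epsilon_i^2]=\sigma^2$ and $\Omega=\sigma^2Q$. Each variance estimator $\hat V$ in the theorem therefore satisfies $\hat V-V\toP0$. Hence $\hat V^{-1/2}V^{1/2}\toP I$, and Slutsky's lemma completes the proof. \qed

\section{Proof of Proposition \ref{prop:example}}

We arrange for Lasso to prefer about $\sqrt n$ noisy proxies to the two true instruments. Refitting on these proxies produces the usual many-instrument bias.

\medskip Step 1. We construct the model. Let $n$ be large, $m=\lfloor\sqrt n\rfloor$, and $x_i=i$. The vectors $h_0,\dots,h_{m+1}$ with entries $h_{ij}=\sqrt2\cos(\pi(j+1)(i-\frac12)/n)$ are bounded and orthonormal for $\ip{\cdot}{\cdot}$. Let $d=h_0+v$ and $\epsilon=v$, with $v_i$ i.i.d.\ $N(0,1)$. Take the $p=m+2$ linearly independent instruments
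$$F_j=\frac{h_0+h_j}{\sqrt2}\quad(1\leq j\leq m),\qquad F_\pm=\frac{h_0\pm\sqrt3\,h_{m+1}}{2}.$$
Then $D=h_0=F_++F_-$, so $s=2$, $a=0$, and $Q=\Omega=1$.

The instruments are bounded with unit norm and the errors are Gaussian, so the moment and growth conditions of BCCH hold. Since $p=o(n)$, Chebyshev's inequality and a union bound give their conditions on $\En[f_{ij}^2v_i^2]$ and $\En[f_{ij}^2\tilde d_i^2]$. In particular the loadings $\hat\gamma_j=1$, which we use, are asymptotically valid. For fixed $K$, the Gram matrix of any $2K$ instruments belongs to a finite list of positive definite matrices that does not depend on $n$. Hence SE(i) holds.

\medskip Step 2. We solve the Lasso problem. All weights equal $\omega=cz/\sqrt n$, where $\omega\to0$ and $\sqrt n\,\omega\to\infty$. The variables $\xi_j=\ip{h_j}{v}$ are i.i.d.\ $N(0,1/n)$, and $\max_j|\xi_j|\leq\omega$ with probability at least $1-\gamma$. Write $x_+=x\vee0$. With sums over $1\leq j\leq m$, the law of large numbers gives
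\begin{equation}\label{eq:lln}
\sum\xi_j\toP0,\quad\sum(\xi_j)_+\toP\frac1{\sqrt{2\pi}},\quad\sqrt n\sum(\xi_j)_+^2\toP\frac12,\quad\frac1{\sqrt n}\sum1\{\xi_j>0\}\toP\frac12.
\end{equation}
Let $\theta$ be the unique solution of
$$\theta+\sum(\xi_j+\theta)_+=1+\xi_0-\sqrt2\,\omega.$$
The right side tends to $1$ in probability. The left side is increasing in $\theta$ and is at least $(m+1)\theta+\sum\xi_j$. By \eqref{eq:lln}, $\theta>0$ wp $\to1$ and $\theta\lesP n^{-1/2}$.

Set $\hat\beta_j=\sqrt2(\xi_j+\theta)_+$ and $\hat\beta_\pm=0$. The residual $r=d-F\hat\beta$ has $\ip{h_0}{r}=\theta+\sqrt2\,\omega$, and so
$$\ip{F_j}{r}=\omega+\frac{(\xi_j+\theta)\wedge0}{\sqrt2},\qquad\ip{F_\pm}{r}=\frac{\omega}{\sqrt2}+\frac{\theta\pm\sqrt3\,\xi_{m+1}}2.$$
Thus \eqref{eq:kkt} holds wp $\to1$, and then $\hat\beta$ is the unique Lasso solution by strict convexity. Its support $\hat T\subseteq\{1,\dots,m\}$ contains every $j\in\{1,\dots,m\}$ with $\xi_j\geq0$. By \eqref{eq:lln}, $|\hat T|\geq\sqrt n/3$ wp $\to1$.

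\medskip Step 3. We bound the bias from below. The Post-Lasso fit $\hat D$ is the projection of $d$ on the span of $\{F_j:j\in\hat T\}$. This span is the orthogonal complement of $\nu=h_0-\sum_{j\in\hat T}h_j$ within the span of $h_0$ and $\{h_j:j\in\hat T\}$. With $\zeta=\ip{\nu}{v}=\xi_0-\sum_{j\in\hat T}\xi_j$, we obtain
$$\ip{\hat D}{\epsilon}=(1+\xi_0)\xi_0+\sum_{j\in\hat T}\xi_j^2-\frac{(1+\zeta)\zeta}{|\hat T|+1}.$$
Only negative $\xi_j$ are omitted from $\hat T$, so $\sum\xi_j\leq\sum_{j\in\hat T}\xi_j\leq\sum(\xi_j)_+$. By \eqref{eq:lln}, $-1\leq\zeta\leq\oP(1)$ wp $\to1$, and hence $(1+\zeta)\zeta\leq\oP(1)$. Using \eqref{eq:lln} once more,
$$\sqrt n\,\ip{\hat D}{\epsilon}\geq\sqrt n\,\xi_0+\tfrac12-\oP(1).$$
The claim follows because $\sqrt n\,\xi_0$ is standard normal and $\hat\alpha-\alpha_0=\ip{\hat D}{\epsilon}/\nn{\hat D}^2$. \qed

\end{document}
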